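\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asp}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pmeta}{\mathbb{P}_{\mathrm{meta}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\EF}{\mathcal{E}_{\mathcal F}}
\newcommand{\EH}{\mathcal{E}_{\mathcal H}}
\newcommand{\Eh}{\widehat{\mathbb E}}
\newcommand{\Eb}{\overline{\mathbb E}}
\newcommand{\TV}{\mathrm{TV}}
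\newcommand{\dif}{\mathrm{d}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Short Proofs of Transfer Learning Guarantees for\\ Conditional Diffusion Models via Projection and Rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cheng, Xie, Zhang and Zhang showed that a condition encoder learned on source tasks lowers the sample complexity of a conditional diffusion model on a target task. We give a short proof of their score matching and distribution estimation guarantees, based on two observations. First, if each network is compared with the projection of the true score onto a ball, the excess loss is bounded and has a small variance, so a union bound suffices. Second, the noised density is a marginal of a rotated product density, so one differentiation formula gives all the required regularity, uniformly in time. The argument removes the cubic logarithms from the generalization bounds and improves the exponent $1/(d_x+d_y+9)$ in total variation to $1/(d_x+d_y+4)$. Our statements keep two factors that are dropped in the course of the original proofs, and we explain where each is lost.
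\end{abstract}

\section{Introduction}

A conditional diffusion model (CDM) consists of an encoder, which compresses the condition, and a score network, which reads the compressed condition. When target data are scarce, it is common to train the encoder on related tasks, freeze it, and fit only the score network. \citet{cheng} gave this practice a statistical justification. Their main theorem bounds the target score matching error under task diversity, with the complexity of the encoder charged only to the source samples. They also give a meta-learning version and deduce rates in total variation.

Their proof is long, largely because the true score is unbounded and its regularity along the forward process is not assumed. They establish that regularity separately for small and large times, use it to truncate the loss, and then develop local Rademacher bounds for the truncated class. This suggests a question:
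\begin{center}
\textit{How much must one know about the true score in order to prove that transfer learning works?}
\end{center}
For the main theorem, it is enough to know that the score is a conditional expectation. For the rates, one short computation supplies the rest. Our contributions are the following (see also Table~\ref{tab}).
\begin{itemize}[leftmargin=1em]
\item In Section~\ref{sec:gen}, we prove the generalization bounds under task diversity (Theorem~\ref{thm:div}) and in meta-learning (Theorem~\ref{thm:meta}). Pre-training, fine-tuning and the sampling of tasks are all handled by one elementary lemma. Theorem~\ref{thm:div} needs no smoothness assumption.
\item In Section~\ref{sec:dist}, we prove the end-to-end bounds (Theorems~\ref{thm:tv} and~\ref{thm:tvmeta}) with a better exponent. A rotation gives the regularity of the score together with the early stopping and initialization errors. The approximating network is then an explicit formula.
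\end{itemize}
These four theorems carry the same numbers as their counterparts in \citet{cheng}, and we use no lemma of that paper. Beyond elementary inequalities, we quote only time reversal and Girsanov's theorem, and only for Section~\ref{sec:dist}.

Two of our statements contain a factor absent from the printed originals. In Theorem~\ref{thm:div}, the squared output bound multiplies the complexity of the encoder, as it does in the original proof. In Theorem~\ref{thm:tv}, the length of the time interval multiplies the diversity slack, and we show that the bound fails without it. Details follow each theorem.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l}
\toprule
Step & \citet{cheng} & This paper\\
\midrule
Bounded excess loss & score regularity, truncation of the loss & projection onto a ball\\
Fast rate & Talagrand's inequality, peeling, chaining & $e^u\le1+u+u^2$, union bound\\
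Score regularity & two time regimes, Poincar\'e inequality & rotation\\
Endpoint errors & two separate estimates & the same rotation\\
Lipschitz networks & partition of unity, approximate products & a maximum of cones\\
\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}
\label{tab}
\end{table}

\subsection{Related Works}

\paragraph{Transfer Learning for Generative Models}
The model, the estimators and the theorems are those of \citet{cheng}, as is the division of the analysis into two phases. They build on the task diversity of \citet{tripuraneni} and the task environments of \citet{baxter}. \citet{tian} study shared embeddings for diffusion models and flows. \citet{huang} treat frozen and adapted encoders for flow matching with a bounded regression response. We know of no other proof of the theorems considered here.

\paragraph{Fast Rates for Score Matching}
Covering arguments for the denoising loss appear in \citet{oko}, \citet{chenm} and \citet{fu}. Closest to ours are the single-task arguments of Bernstein type in \citet{yakovlev} and \citet{stephanovitch}; the latter also aim at a concise proof, and rely on separately established regularity of the score. \citet{yang} project their estimator onto a ball and carry a tail remainder from truncation. We leave the estimator unchanged and project the true score. That convexity controls the variance of a squared loss is classical \citep{lee,cucker}. We apply this fact to the convex set of \emph{all} functions obeying the output bound.

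\paragraph{Score Regularity and Network Approximation}
\citet{debortoli21} obtain polynomial bounds on derivatives of the score by combining estimates for small and large times. The rotation we use instead is familiar from Mehler's formula and from the Maurey--Pisier proof of Gaussian concentration \citep{pisier}. Its second coordinate is the velocity variable of \citet{salimans}, and the resulting formula for the score is a mixture of the denoising and target score identities \citep{debortoli24}. Our networks implement the extension formula of \citet{mcshane}, which was used for ReLU approximation by \citet{beck}. Covering networks by rounding their weights is standard \citep{schmidt}.

\section{Preliminaries and Problem Setup}

\paragraph{Notations}
A task is a distribution $\P$ of a data point $x\in\R^{d_x}$ and a condition $y\in[0,1]^{D_y}$. The Euclidean norm is $\|\cdot\|$. The constants $c,C>0$, and those hidden in $\lesssim$ and $\asymp$, depend only on the dimensions and on the constants in Assumptions~\ref{a:tail}--\ref{a:lip}. We take $m,n\ge3$ and $0<\delta\le1/2$. As in \citet{cheng}, empirical minimizers are understood to exist and be measurable.

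\subsection{Conditional Diffusion Models}

Put $\alpha_t=e^{-t}$ and $\sigma_t^2=1-e^{-2t}$. Started at $x$, the Ornstein--Uhlenbeck process has at time $t$ the law of $x_t=\alpha_tx+\sigma_tZ$, with $Z\sim\mathcal N(0,I)$ independent of $(x,y)$. Let $p_t(\cdot|y)$ be the density of $x_t$ given $y$, and let $s_*^\P(\cdot,y,t)=\nabla\log p_t(\cdot|y)$ be its score. Fix $0<T_0<T$ and draw $t$ uniformly from $[T_0,T]$. The denoising loss and the score matching error are
\[
\ell(x,y,s)=\E_{t,Z}\|s(x_t,y,t)+Z/\sigma_t\|^2,\qquad
L^\P(s)=\E_{(x,y)\sim\P}\E_{t,Z}\|(s-s_*^\P)(x_t,y,t)\|^2 .
\]
Differentiating the Gaussian kernel gives $s_*^\P(x_t,y,t)=\E[-Z/\sigma_t\mid x_t,y,t]$. Hence, as noted by \citet{vincent},
\begin{equation}\label{eq:vincent}
\E_\P[\ell(x,y,s)-\ell(x,y,s')]=L^\P(s)-L^\P(s').
\end{equation}
Given an estimate $\widehat s$, the generated distribution $\widehat\P_{x|y}$ is the law of $X_{T-T_0}$, where
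\begin{equation}\label{eq:sde}
\dif X_u=\big(X_u+2\widehat s(X_u,y,T-u)\big)\dif u+\sqrt2\,\dif W_u,\qquad X_0\sim\mathcal N(0,I).
\end{equation}

\subsection{Transfer through a Shared Representation}

We observe $n$ samples from each source task $\P^1,\dots,\P^K$ and $m$ samples from the target $\P^0$, all independent. For a score network $f\in\F$ and an encoder $h\in\Hc$, write $s_{f,h}(x,y,t)=f(x,h(y),t)$. Pre-training and fine-tuning compute
\[
(\widehat{\bm f},\widehat h)\in\argmin_{\bm f\in\F^K,\,h\in\Hc}\sum_{k=1}^K\sum_{i=1}^n\ell(x_i^k,y_i^k,s_{f^k,h}),
\qquad
\widehat f^0\in\argmin_{f\in\F}\sum_{i=1}^m\ell(x_i^0,y_i^0,s_{f,\widehat h}),
\]
and the final estimate is $\widehat s=s_{\widehat f^0,\widehat h}$. We write $\E_m$ for expectation over the target sample. The quality of an encoder on a task is measured by
\[
\Lc(\P,h)=\inf_{f\in\F}L^\P(s_{f,h}).
\]
In meta-learning, the tasks $\P^0,\dots,\P^K$ are first drawn independently from a distribution $\Pmeta$.

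\subsection{ReLU Network Classes}

A network of depth $L_f$ is a composition of $L_f$ affine maps, with the activation $a\mapsto a_+$ between consecutive ones. The class $\F$ consists of such networks $f(x,w,t)\in\R^{d_x}$ with widths at most $W_f$ and at most $S_f$ nonzero parameters, each at most $B_f$ in absolute value. For $w,w'\in[0,1]^{d_y}$ and $t\in[T_0,T]$ they must also satisfy
\[
\|f(x,w,t)\|\le M_f\ \text{ for all }x,\qquad
\|f(x,w,t)-f(x,w',t)\|\le\gamma_f\|w-w'\|_\infty\ \text{ for }\|x\|_\infty\le R_f .
\]
The class $\Hc$ consists of the networks $h:[0,1]^{D_y}\to[0,1]^{d_y}$ with size parameters $L_h,W_h,S_h,B_h$. To lighten the notation we take $T,M_f,\gamma_f,B_f,B_h\ge1$; otherwise replace each by its maximum with $1$ in the bounds. The complexities of the two classes are
\[
\EF(j)=S_fL_f\log(jL_fW_fB_fT),\qquad \EH=S_hL_h\log(nKL_hW_hB_h\gamma_f).
\]
The scale of the loss is
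\begin{equation}\label{eq:b}
b=(M_f+\kappa)^2,\qquad\text{where}\quad
\kappa^2=\E_{t,Z}\|Z/\sigma_t\|^2=d_x\Big(1+\frac{\log(\sigma_T/\sigma_{T_0})}{T-T_0}\Big).
\end{equation}

\section{Guarantees for the Transferred Score Matching Error}\label{sec:gen}

The following assumptions are those of \citet{cheng}. They are imposed on every task, with common constants.

\begin{asp}[Sub-Gaussian tail]\label{a:tail}
$p(x|y)\le C_1\exp(-C_2\|x\|^2)$ for all $x,y$.
\end{asp}

\begin{asp}[Shared representation]\label{a:rep}
One $L$-Lipschitz map $h_*:[0,1]^{D_y}\to[0,1]^{d_y}$ serves all tasks, in the sense that $p(x|y)=g_*^\P(x,h_*(y))$ with $g_*^\P$ of class $\mathcal C^2$.
\end{asp}

\begin{asp}[Lipschitz score]\label{a:lip}
The map $\nabla_x\log g_*^\P(x,w)$ is $L$-Lipschitz in each argument, and its norm at $x=0$ is at most $B$.
\end{asp}

For $w=h_*(y)$ we write $p_t(x;w)=p_t(x|y)$ and $f_*(x,w,t)=\nabla_x\log p_t(x;w)$. Let $\mathcal W$ be the range of $h_*$.

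\subsection{Obtaining Regularity from a Rotation}

Since $\alpha_t^2+\sigma_t^2=1$, the point $x_t$ is the first component of a rotation of $(x,Z)$. The density of $(x,Z)$ lies between two centered Gaussian functions, and a rotation preserves such bounds. Nothing therefore degenerates as $t\to0$ or $t\to\infty$. This yields the next lemma, proved in Appendix~\ref{app:pre}.

\begin{lemma}\label{lem:rot}
Under Assumptions~\ref{a:tail}--\ref{a:lip}, the following hold for all $w,w'\in\mathcal W$ and $t,t'\ge0$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\|f_*(x,w,t)\|\lesssim1+\|x\|$.
\item If $R\ge1$ and $x,x'\in[-R,R]^{d_x}$, then
\[
\|f_*(x,w,t)-f_*(x',w',t')\|\lesssim R^2\big(\|x-x'\|+\|w-w'\|+R\sqrt{|t-t'|}\big).
\]
\item $\TV(p_t(\cdot;w),p_0(\cdot;w))\lesssim\sqrt t$ and $\TV(p_t(\cdot;w),\mathcal N(0,I))\lesssim e^{-t}$.
\end{enumerate}
\end{lemma}

Theorem~\ref{thm:div} does not use this lemma, and Theorem~\ref{thm:meta} uses only part (a).

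\subsection{Results under Task Diversity}

\begin{definition}[Task diversity]
The sources are $(\nu,\Delta)$-diverse over $\P^0$, for the classes $\F$ and $\Hc$, if
\[
\Lc(\P^0,h)\le\frac1{\nu K}\sum_{k=1}^K\Lc(\P^k,h)+\Delta\qquad\text{for every }h\in\Hc .
\]
\end{definition}

Put $\varepsilon_{\mathrm{approx}}=\inf_{h\in\Hc}\frac1K\sum_k\Lc(\P^k,h)$. For a sufficiently large constant $C_R$, we will require
\begin{equation}\label{eq:Rf}
R_f\ge C_R\log^{1/2}(nKM_f).
\end{equation}
Each phase satisfies an oracle inequality.

\begin{prop}[Fine-tuning]\label{prop:fine}
Under Assumption~\ref{a:tail}, for every fixed $\widehat h\in\Hc$,
\[
\E_mL^{\P^0}(\widehat s)\le3\Lc(\P^0,\widehat h)+Cb\,\frac{\EF(m)}m .
\]
\end{prop}

\begin{prop}[Pre-training]\label{prop:pre}
Under Assumption~\ref{a:tail} and \eqref{eq:Rf}, with probability at least $1-\delta$,
\[
\frac1K\sum_{k=1}^KL^{\P^k}(s_{\widehat f^k,\widehat h})\le3\varepsilon_{\mathrm{approx}}+Cb\,\frac{K\EF(n)+\EH+\log(1/\delta)}{nK}.
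\]
\end{prop}

Task diversity links the two and gives the main theorem.

\begin{thm}\label{thm:div}
Suppose that Assumption~\ref{a:tail} and \eqref{eq:Rf} hold and that the sources are $(\nu,\Delta)$-diverse over $\P^0$. With probability at least $1-\delta$ over the source samples,
\[
\E_mL^{\P^0}(\widehat s)\le\frac9\nu\,\varepsilon_{\mathrm{approx}}+3\Delta
+Cb\left(\frac{\EF(m)}m+\frac{K\EF(n)+\EH+\log(1/\delta)}{\nu nK}\right).
\]
\end{thm}

The proofs are in Appendix~\ref{app:transfer}. The idea is that $0\le\ell(x,y,s)\le b$ at \emph{every} data point once $\|s\|\le M_f$. The usual excess loss can be unbounded only because one subtracts the loss of the true score. Subtracting the loss of its projection onto the ball of radius $M_f$ leaves the minimizers unchanged and preserves the variance bound needed for a fast rate.

\paragraph{Relation to the Original Statement}
The complexities of \citet{cheng} satisfy $\log\mathcal N_\F\gtrsim M_f^2\EF(mn)$ and $\log\mathcal N_\Hc\gtrsim\EH$. They absorb $\kappa$ into their constants, and with that convention $b\asymp M_f^2$. Our last term is then at most a constant times
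\[
\frac{\log\mathcal N_\F}m+\frac{K\log\mathcal N_\F+M_f^2\log(\mathcal N_\Hc/\delta)}{\nu nK}.
\]
Their proof gives this expression with the additional factors $\log^3m$ and $\log^3(nK/\delta)$. Their printed Theorem~3.4 omits the $M_f^2$ in front of $\log(\mathcal N_\Hc/\delta)$, although it is obtained by substituting their Proposition~B.5, in which $M_f^2$ multiplies both complexities. Theorem~\ref{thm:div} is thus stronger than what they prove, for every $M_f$. It also implies the printed form whenever $M_f^2\lesssim\log^3(nK/\delta)$, which holds for the networks of our Section~\ref{sec:dist}. For larger $M_f$ neither argument gives the printed form in general, and we do not claim it.

\subsection{Results without Task Diversity}

In meta-learning, diversity is replaced by concentration over the random tasks. Put $\overline\Lc(h)=\E_{\P\sim\Pmeta}\Lc(\P,h)$ and $\widehat\Lc(h)=\frac1K\sum_k\Lc(\P^k,h)$.

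\begin{prop}[Sampling of tasks]\label{prop:meta}
Under Assumptions~\ref{a:tail}--\ref{a:lip} and \eqref{eq:Rf}, with probability at least $1-\delta$, every $h\in\Hc$ satisfies
\[
|\widehat\Lc(h)-\overline\Lc(h)|\le\frac12\overline\Lc(h)+C\,\frac{\EH+\log(1/\delta)}K .
\]
\end{prop}

\begin{thm}\label{thm:meta}
Under Assumptions~\ref{a:tail}--\ref{a:lip} and \eqref{eq:Rf}, with probability at least $1-\delta$ over the source tasks and their samples,
\[
\E_{\P^0\sim\Pmeta}\E_mL^{\P^0}(\widehat s)\lesssim\inf_{h\in\Hc}\overline\Lc(h)+b\left(\frac{\EF(m)}m+\frac{\EF(n)}n\right)+\frac{\EH+\log(1/\delta)}K .
\]
\end{thm}

The proofs are in Appendix~\ref{app:meta}. Here no factor $b$ multiplies $\EH$, so Theorem~3.6 of \citet{cheng} follows as printed, without its cubic logarithms.

\section{End-to-End Distribution Estimation}\label{sec:dist}

\subsection{Approximating the Score by a Maximum of Cones}

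A Lipschitz function is close to the upper envelope of finitely many cones placed under its graph. With $\ell_1$ cones this envelope is exactly a ReLU network, and it meets the output and Lipschitz constraints of $\F$ by construction. Appendix~\ref{app:approx} deduces the following.

\begin{thm}\label{thm:approx}
Suppose that Assumptions~\ref{a:tail}--\ref{a:lip} hold. Let $0<\varepsilon\le1$ and $R\ge C\log^{1/2}(2/\varepsilon)$. There is a configuration with $R_f=R$ and
\begin{gather*}
W_f,S_f\asymp R^{d_x+2}\,T\varepsilon^{-(d_x+d_y+2)},\quad L_f\asymp\log S_f,\quad B_f\asymp R^4/\varepsilon+T,\quad M_f\asymp R,\quad\gamma_f\asymp R^2,\\
W_h,S_h\asymp\varepsilon^{-D_y},\quad L_h\asymp\log(2/\varepsilon),\quad B_h\asymp1,
\end{gather*}
for which a single $h\in\Hc$ satisfies $\Lc(\P,h)\lesssim R^4\varepsilon^2$ for all tasks $\P$.
\end{thm}

\subsection{Error Bounds in Total Variation}

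Put $\Lambda=\log((1+\nu)nK/\delta)$, with $\nu=1$ in meta-learning, and choose $T=\Lambda$ and $T_0=e^{-\Lambda}$. As in \citet{cheng}, the network configuration is chosen in terms of $m,n,K,\nu,\delta$, and diversity refers to the chosen classes and times. The proofs are in Appendix~\ref{app:tv}.

\begin{thm}[Transfer learning]\label{thm:tv}
Under Assumptions~\ref{a:tail}--\ref{a:lip}, there is a configuration for which $(\nu,\Delta)$-diversity implies that, with probability at least $1-\delta$,
\[
\E_m\E_{y\sim\P^0}\TV(\widehat\P^0_{x|y},\P^0_{x|y})\lesssim
\frac{\Lambda^{5/2}}{\nu^{1/2}\,((m/\nu)\wedge n)^{\frac1{d_x+d_y+4}}}
+\frac{\Lambda^2}{\nu^{1/2}\,(nK)^{\frac1{D_y+2}}}+\sqrt{(T-T_0)\Delta}.
\]
\end{thm}

\begin{thm}[Meta-learning]\label{thm:tvmeta}
Under Assumptions~\ref{a:tail}--\ref{a:lip}, there is a configuration for which, with probability at least $1-\delta$,
\[
\E_{\P^0\sim\Pmeta}\E_m\E_{y\sim\P^0}\TV(\widehat\P^0_{x|y},\P^0_{x|y})\lesssim
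\frac{\Lambda^{5/2}}{(m\wedge n)^{\frac1{d_x+d_y+4}}}+\frac{\Lambda^2}{K^{\frac1{D_y+2}}}.
\]
\end{thm}

\paragraph{Comparison with the Original Rates}
For $\nu\le nK$ we have $\Lambda\asymp\log(nK/\delta)$. This includes the case $\nu\lesssim1$, which the original proof uses to absorb its endpoint errors. The second terms above are then those of \citet{cheng}. The first terms have $d_x+d_y+4$ in place of $d_x+d_y+9$, and no additional cubic logarithm. The gain comes from Lemma~\ref{lem:rot}(b), which replaces a Lipschitz constant of order $T_0^{-3}$ in time by a uniform H\"older bound.

\paragraph{The Diversity Slack}
Theorem~4.2 of \citet{cheng} has $\sqrt\Delta$ as its last term. However, $L^\P$ is an average over time, whereas Girsanov's theorem produces an integral, and the ratio $T-T_0$ is omitted in their Lemma~C.7. The quantity $(T-T_0)\Delta$ is exactly the slack for the integrated error. Appendix~\ref{app:counter} shows that the bound with $\sqrt\Delta$ is false, for their configuration as well as ours.

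\section{Conclusion and Discussion}

The generalization theorem for transferred CDMs follows from a projection inequality and a union bound. Smoothness is needed to turn it into a rate, and a rotation provides that smoothness at all times at once. Like the original analysis, ours concerns exact empirical minimizers and a sampler in continuous time, and it takes task diversity as a hypothesis. We have used a uniform grid in time for simplicity and do not claim that the exponent $1/(d_x+d_y+4)$ is optimal.

\appendix

\section{Proofs in Section~\ref{sec:gen}}

\subsection{Preliminaries}\label{app:pre}

Since $\|x_t\|\le\|x\|+\|Z\|$, Assumption~\ref{a:tail} gives, for every task and all $t,u\ge0$,
\begin{equation}\label{eq:tail}
\Pr(\|x_t\|>u)\le Ce^{-cu^2}.
\end{equation}

\begin{lemma}[Projection]\label{lem:proj}
Let $s,s'$ be measurable with $\|s\|,\|s'\|\le M_f$ everywhere. Then, for all $(x,y)$,
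\begin{equation}\label{eq:losslip}
|\ell(x,y,s)-\ell(x,y,s')|^2\le4b\,\E_{t,Z}\|(s-s')(x_t,y,t)\|^2 .
\end{equation}
Moreover, let $\bar s^\P$ be the pointwise projection of $s_*^\P$ onto the centered ball of radius $M_f$. The function $g(x,y)=\ell(x,y,s)-\ell(x,y,\bar s^\P)$ satisfies $|g|\le b$ and $\E_\P g^2\le4b\,\E_\P g$.
\end{lemma}

\begin{proof}
For fixed $(x,y)$, the number $\sqrt{\ell(x,y,s)}$ is the $L^2$ norm of $s+Z/\sigma_t$ over $(t,Z)$. By the triangle inequality it is at most $M_f+\kappa=\sqrt b$, and it differs from $\sqrt{\ell(x,y,s')}$ by at most the $L^2$ norm of $s-s'$. This gives \eqref{eq:losslip} and $|g|\le b$. The ball is convex and contains the values of $s$, so $(s-\bar s^\P)\cdot(s_*^\P-\bar s^\P)\le0$ pointwise. Equivalently,
\[
\|s-\bar s^\P\|^2\le\|s-s_*^\P\|^2-\|\bar s^\P-s_*^\P\|^2 .
\]
By \eqref{eq:vincent}, the right side has expectation $\E_\P g$. Now apply \eqref{eq:losslip} with $s'=\bar s^\P$.
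\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rot}]
For $w\in\mathcal W$ let $V_w=-\log p_0(\cdot;w)$. The function $V=V_w$ satisfies
\begin{equation}\label{eq:V}
\|\nabla^2V\|\le L,\qquad\|\nabla V(x)\|\le B+L\|x\|,\qquad c\|x\|^2-C\le V(x)\le C(1+\|x\|^2).
\end{equation}
Only the last inequality needs an argument. By Assumption~\ref{a:tail}, a centered ball of constant radius has mass at least $1/2$. So $V\le C$ at some point of that ball, and we integrate the gradient bound from there. The bounds \eqref{eq:V} pass to convex combinations, so from now on let $V=(1-\tau)V_w+\tau V_{w'}$ with $\tau\in[0,1]$.

For $\theta\in[0,\pi/2]$ and $x,v\in\R^{d_x}$, put
\[
X=x\cos\theta-v\sin\theta,\qquad Z=x\sin\theta+v\cos\theta,\qquad
U(x,v)=V(X)+\tfrac12\|Z\|^2+\tfrac{d_x}2\log2\pi .
\]
The map $(x,v)\mapsto(X,Z)$ is a rotation, and $x=X\cos\theta+Z\sin\theta$. Therefore
\begin{equation}\label{eq:marg}
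p_t(x;w)=\int e^{-U(x,v)}\dif v\qquad\text{when }\tau=0\text{ and }\theta=\theta(t):=\arccos e^{-t},
\end{equation}
and likewise for $w'$ when $\tau=1$. Since $\theta'(t)=(e^{2t}-1)^{-1/2}\le(2t)^{-1/2}$,
\begin{equation}\label{eq:theta}
|\theta(t)-\theta(t')|\le\sqrt{2|t-t'|},\qquad\text{and also}\qquad \pi/2-\theta(t)=\arcsin e^{-t}\le2e^{-t}.
\end{equation}

Let $r=1+\|x\|+\|v\|$. Rotations preserve length, so \eqref{eq:V} gives $cr^2-C\le U\le Cr^2$, uniformly in $\theta$ and $\tau$. For fixed $x$, let $\langle\cdot\rangle$ be expectation over $v$ with density proportional to $e^{-U}$. Then
\[
\langle e^{cr^2/2}\rangle\le\frac{\int e^{C-cr^2/2}\dif v}{\int_{\|v\|\le1}e^{-Cr^2}\dif v}\le e^{C'(1+\|x\|)^2}.
\]
By Markov's inequality, $r>u$ has probability at most $\exp(C'(1+\|x\|)^2-cu^2/2)$. Integrating this tail gives
\begin{equation}\label{eq:mom}
\langle r^j\rangle\lesssim(1+\|x\|)^j,\qquad j=1,2,3.
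\end{equation}

The score is $F=\nabla_x\log\int e^{-U}\dif v=-\langle\nabla_xU\rangle$, and $\nabla_xU=\nabla V(X)\cos\theta+Z\sin\theta$ has norm $\lesssim r$. This proves (a).

Let $\partial$ be the derivative in $x_i$, $\tau$ or $\theta$. The quotient rule gives
\begin{equation}\label{eq:cov}
\partial F=-\langle\partial\nabla_xU\rangle+\langle\nabla_xU\,\partial U\rangle-\langle\nabla_xU\rangle\langle\partial U\rangle ,
\end{equation}
and the right side is unchanged if a constant is subtracted from $\partial U$. We have $\partial_\theta X=-Z$, $\partial_\theta Z=X$ and $\partial_\tau U=(V_{w'}-V_w)(X)$. The gradient of $V_{w'}-V_w$ has norm at most $L\|w-w'\|$. After subtracting $(V_{w'}-V_w)(0)$ from $\partial_\tau U$, we obtain the first two rows below, up to constants. The third follows from \eqref{eq:mom} and \eqref{eq:cov}.
\[
\begin{array}{l|ccc}
 & x_i & \tau & \theta\\ \hline
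|\partial U| & r & r\|w-w'\| & r^2\\
\|\partial\nabla_xU\| & 1 & \|w-w'\| & r\\
\|\partial F\| & (1+\|x\|)^2 & (1+\|x\|)^2\|w-w'\| & (1+\|x\|)^3
\end{array}
\]
These polynomial bounds and $e^{-U}\lesssim e^{-cr^2}$ also justify differentiating under the integral. Changing $x$, $\tau$ and $\theta$ in turn and using \eqref{eq:theta} proves (b).

Finally let $\tau=0$. Since $\iint|\partial_\theta e^{-U}|\,\dif x\,\dif v\lesssim\iint r^2e^{-cr^2}\dif x\,\dif v\lesssim1$, the marginal in \eqref{eq:marg} is Lipschitz in $\theta$ for the $L^1$ norm. It equals $p_0(\cdot;w)$ at $\theta=0$ and the standard Gaussian density at $\theta=\pi/2$. With \eqref{eq:theta}, this proves (c).
\end{proof}

\subsection{Proofs of Transfer Learning}\label{app:transfer}

We combine Lemma~\ref{lem:proj} with the union bound and the finite nets of Appendix~\ref{app:aux}.

\begin{proof}[Proof of Propositions~\ref{prop:fine} and~\ref{prop:pre}]
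For pre-training, apply Lemma~\ref{lem:union} to the $nK$ points $(k,x_i^k,y_i^k)$ and the functions
\[
g_{\bm f,h}(k,x,y)=\ell(x,y,s_{f^k,h})-\ell(x,y,\bar s^{\P^k}),\qquad(\bm f,h)\in\F^K\times\Hc .
\]
Lemma~\ref{lem:proj} gives $|g|\le b$ and $\Eb g^2\le4b\,\Eb g$. Let $\G_0$ be indexed by the set $(\F_n)^K\times\Hc_0$ from Lemma~\ref{lem:net}, so that $\log|\G_0|\lesssim K\EF(n)+\EH$. By \eqref{eq:losslip} we may take
\[
\rho(k,x,y)=2\sqrt b\,\Big(\E_{t,Z}\Big[\frac{1+\|x_t\|}n+\chi(x_t)\Big]^2\Big)^{1/2}.
\]
Jensen's inequality, \eqref{eq:tail} and Lemma~\ref{lem:net}(b) give $\Eb\rho\lesssim\sqrt b/n$. The error in Lemma~\ref{lem:union} is therefore
\[
\eta\lesssim b\,\frac{K\EF(n)+\EH+\log(1/\delta)}{nK}.
\]
The function $\widehat g=g_{\widehat{\bm f},\widehat h}$ minimizes $\Eh g$. So, with probability at least $1-\delta$, every $g$ in the class satisfies
\[
\Eb\widehat g\le2\Eh\widehat g+2\eta\le2\Eh g+2\eta\le3\Eb g+4\eta .
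\]
By \eqref{eq:vincent}, $\Eb g_{\bm f,h}=\frac1K\sum_kL^{\P^k}(s_{f^k,h})-A$, where $A=\frac1K\sum_kL^{\P^k}(\bar s^{\P^k})$. Taking the infimum over $g$ yields
\[
\frac1K\sum_kL^{\P^k}(s_{\widehat f^k,\widehat h})\le3\varepsilon_{\mathrm{approx}}-2A+4\eta .
\]
Since $A\ge0$, Proposition~\ref{prop:pre} follows. In particular, the error made by projecting never has to be estimated.

For fine-tuning, use the same argument with the single task $\P^0$, its $m$ samples, and the encoder class $\{\widehat h\}$. No encoder needs to be rounded, so $\chi$, $\EH$ and condition \eqref{eq:Rf} drop out. For each $u\ge1$, with probability at least $1-e^{-u}$,
\[
L^{\P^0}(\widehat s)\le3\Lc(\P^0,\widehat h)+Cb\,(\EF(m)+u)/m .
\]
Integrating over $u$ proves Proposition~\ref{prop:fine}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}]
The target sample is independent of $\widehat h$, so Proposition~\ref{prop:fine} applies. Diversity gives $\Lc(\P^0,\widehat h)\le\frac1{\nu K}\sum_kL^{\P^k}(s_{\widehat f^k,\widehat h})+\Delta$, and Proposition~\ref{prop:pre} bounds the sum.
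\end{proof}

\subsection{Proofs of Meta-Learning}\label{app:meta}

\begin{proof}[Proof of Proposition~\ref{prop:meta}]
Since $0\in\F$, Lemma~\ref{lem:rot}(a) and \eqref{eq:tail} give a constant $C_0$ with
\begin{equation}\label{eq:C0}
0\le\Lc(\P,h)\le L^\P(0)\le C_0 .
\end{equation}
The number $\sqrt{\Lc(\P,h)}$ is the $L^2$ distance from $s_*^\P$ to the set $\{s_{f,h}:f\in\F\}$. By Lemma~\ref{lem:net}(b), it changes by at most $C/K$ when $h$ is replaced by its representative in $\Hc_0$. By \eqref{eq:C0}, the same holds for $\Lc(\P,h)$. Apply Lemma~\ref{lem:union} to the points $\P^1,\dots,\P^K$ and the functions $\Lc(\cdot,h)$, with $C_0$ in place of $b$ and $\rho=C/K$. The variance condition holds because $\Lc^2\le C_0\Lc$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:meta}]
Put $\eta=(\EH+\log(1/\delta))/K$. By Proposition~\ref{prop:fine}, it suffices to bound $\overline\Lc(\widehat h)$. If $b>n$, then $\overline\Lc(\widehat h)\le C_0\lesssim b\,\EF(n)/n$. Suppose that $b\le n$. Apply Proposition~\ref{prop:meta}, and Proposition~\ref{prop:pre} conditionally on the tasks, each with $\delta/2$. Then
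\[
\overline\Lc(\widehat h)\lesssim\widehat\Lc(\widehat h)+\eta
\lesssim\inf_h\widehat\Lc(h)+\frac{b\,\EF(n)}n+\eta
\lesssim\inf_h\overline\Lc(h)+\frac{b\,\EF(n)}n+\eta .\qedhere
\]
\end{proof}

\subsection{Auxiliary Lemmas}\label{app:aux}

\begin{lemma}[Union bound]\label{lem:union}
Let $z_1,\dots,z_N$ be independent, and write $\Eh g=\frac1N\sum_ig(z_i)$ and $\Eb g=\E[\Eh g]$. Let $\G$ be a class of functions with $|g|\le b$ and $\Eb g^2\le4b\,\Eb g$. Suppose that a finite set $\G_0\subseteq\G$ and a function $\rho$ are such that each $g\in\G$ satisfies $|g-g_0|\le\rho$ pointwise for some $g_0\in\G_0$. With probability at least $1-\delta$, every $g\in\G$ satisfies
\[
|\Eh g-\Eb g|\le\tfrac12\Eb g+\eta,\qquad\text{where }\ \eta=3\Eb\rho+\frac{16b\log(4|\G_0|/\delta)}N .
\]
\end{lemma}

\begin{proof}
Replace $\rho$ by $\rho\wedge2b$. Each $g\in\G_0\cup\{\rho\}$ then has $|g|\le2b$ and $\Eb g^2\le4b\,\Eb g$. Let $\lambda=1/(8b)$. Independence and the inequality $e^u\le1+u+u^2$ for $|u|\le1$ give
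\[
\E\exp\big(\pm\lambda N(\Eh g-\Eb g)\big)\le\exp(\lambda^2N\,\Eb g^2)\le\exp(\lambda N\,\Eb g/2).
\]
Put $\eta_0=8b\log(4|\G_0|/\delta)/N$. By Markov's inequality and a union bound, with probability at least $1-\delta$ all these functions satisfy $|\Eh g-\Eb g|\le\frac12\Eb g+\eta_0$. On that event, any $g\in\G$ has
\[
|\Eh g-\Eb g|\le\tfrac12\Eb g_0+\eta_0+\Eh\rho+\Eb\rho\le\tfrac12\Eb g+3\Eb\rho+2\eta_0 .\qedhere
\]
\end{proof}

\begin{lemma}[Finite nets]\label{lem:net}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item For $j\ge3$ there is $\F_j\subseteq\F$ with $\log|\F_j|\lesssim\EF(j)$ such that each $f\in\F$ has a representative $f'\in\F_j$ with $\|(f-f')(x,w,t)\|\le(1+\|x\|)/j$ on $\R^{d_x}\times[0,1]^{d_y}\times[T_0,T]$.
\item There is $\Hc_0\subseteq\Hc$ with $\log|\Hc_0|\lesssim\EH$ such that each $h\in\Hc$ has a representative $h'\in\Hc_0$ with
\[
\|(s_{f,h}-s_{f,h'})(x,y,t)\|\le\chi(x):=\frac1{nK}+2M_f\bm1\{\|x\|_\infty>R_f\}\qquad\text{for all }f\in\F .
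\]
Under Assumption~\ref{a:tail} and \eqref{eq:Rf}, every task has $\E\chi(x_t)^2\lesssim(nK)^{-2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof $L,W,S,B$ denote the size parameters of either class. Pad the hidden layers to width $W$, so that there are at most $2LW^2$ positions for parameters. For $\zeta\le1$, cut $[-B,B]$ into at most $3B/\zeta$ intervals of length at most $\zeta$. Label each network by a list of $S$ positions containing its nonzero parameters, and by the interval in which each listed parameter lies. Keep one member of the class for each label that occurs. This keeps at most $(6LW^2B/\zeta)^S$ networks.

Two networks with the same label have parameters within $\zeta$ of each other. On an input $u$, let $a=1\vee\|u\|_\infty$. The outputs of layer $i$ are at most $(2WB)^ia$ in the maximum norm. Their difference $e_i$ satisfies $e_0=0$ and
\[
e_i\le WB\,e_{i-1}+2W\zeta(2WB)^{i-1}a,\qquad\text{so}\qquad e_L\le L(2WB)^L\zeta a .
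\]
For (a), we have $a\le T(1+\|x\|)$, and we take $1/\zeta=j\sqrt{d_x}\,TL(2WB)^L$. For (b), we have $a=1$, and we take $1/\zeta=nK\gamma_fL(2WB)^L$. Then $\|h-h'\|_\infty\le1/(nK\gamma_f)$, and the two constraints on $f$ give the bound $\chi$. The last claim follows from \eqref{eq:tail}.
\end{proof}

\section{Proofs in Section~\ref{sec:dist}}

\subsection{Proofs of Network Approximation}\label{app:approx}

\begin{lemma}[Maximum of cones]\label{lem:cone}
Let $\Omega$ be a subset of a box $\prod_{i=1}^qI_i$, let $\lambda_1,\dots,\lambda_q,\eta>0$, and put $\mathsf d(u,u')=\sum_i\lambda_i|u_i-u_i'|$ and $J=\prod_i\lceil q\lambda_i|I_i|/\eta\rceil$. Suppose that $g:\Omega\to[a_0,a_1]$ satisfies $|g(u)-g(u')|\le\mathsf d(u,u')+\eta$. Then some ReLU network $\widehat g:\R^q\to[a_0,a_1]$ is $1$-Lipschitz for $\mathsf d$ and satisfies $|\widehat g-g|\le3\eta$ on $\Omega$. Its depth is $\lceil\log_2(J+1)\rceil+2$, and its width and number of nonzero parameters are $O(qJ)$. Its parameters are bounded by twice the largest of $1$, $|a_0|$, $|a_1|$, the $\lambda_i$, and the absolute values of the endpoints of the $I_i$.
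\end{lemma}

\begin{proof}
Cut the box into $J$ cells of $\mathsf d$-diameter at most $\eta$. Choose a point $u^j\in\Omega$ in each cell that meets $\Omega$, and put
\[
\widehat g(u)=\max\Big\{a_0,\ \max_j\big(g(u^j)-\mathsf d(u,u^j)\big)\Big\}.
\]
The range and the Lipschitz bound are immediate. For $u\in\Omega$, every entry of the maximum is at most $g(u)+\eta$, and the entry from the cell of $u$ is at least $g(u)-3\eta$.

One hidden layer computes the cones, through $|a|=a_++(-a)_+$. Pad the list of entries with copies of $a_0$ to length $2^{\lceil\log_2(J+1)\rceil}$. Each further layer halves the list, through $\max\{a,a'\}=(a-a')_++(a')_+-(-a')_+$. This gives the stated sizes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
Apply Lemma~\ref{lem:cone} to each coordinate of $h_*$, with $\lambda_i=L$, $\eta=\varepsilon$ and range $[0,1]$. Running these networks in parallel gives $h\in\Hc$ with $\|h-h_*\|_\infty\le3\varepsilon$.

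Now fix a task, and let $\Omega=[-R,R]^{d_x}\times\mathcal W\times[0,T]$. Note that $R\sqrt{|t-t'|}\le\varepsilon+R^2|t-t'|/\varepsilon$. By Lemma~\ref{lem:rot}(a) and (b), Lemma~\ref{lem:cone} applies to each coordinate of $f_*$ on $\Omega$, with range $[-CR,CR]$ and
\[
\lambda_i=CR^2\ \text{ for the coordinates of }x\text{ and }w,\qquad\lambda_i=CR^4/\varepsilon\ \text{ for }t,\qquad\eta=CR^2\varepsilon .
\]
Here $J\asymp(R/\varepsilon)^{d_x}\varepsilon^{-d_y}\cdot R^2T/\varepsilon^2$. We obtain $f\in\F$, in the stated configuration, with $\|f-f_*\|\lesssim R^2\varepsilon$ on $\Omega$. For $\|x\|_\infty\le R$,
\[
\|f(x,h(y),t)-f_*(x,h_*(y),t)\|\le3\gamma_f\varepsilon+\|(f-f_*)(x,h_*(y),t)\|\lesssim R^2\varepsilon .
\]
For $\|x\|_\infty>R$ the left side is $\lesssim\|x\|$. By \eqref{eq:tail}, this region contributes $\lesssim e^{-cR^2/2}\le\varepsilon^2$ to $L^\P(s_{f,h})$.
\end{proof}

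\subsection{Proofs of Distribution Estimation}\label{app:tv}

We use two classical facts, in the manner of \citet{chens}.
\begin{itemize}[leftmargin=1em]
\item \emph{Time reversal} \citep{haussmann}. If \eqref{eq:sde} is run with the true score and started from $p_T(\cdot|y)$, then $X_{T-T_0}$ has density $p_{T_0}(\cdot|y)$.
\item \emph{Girsanov's theorem} \citep[Chapter~7]{liptser}. Consider two equations $\dif X=a^i(X,u)\dif u+\sqrt2\,\dif W$, $i=1,2$, on a bounded interval, with a common square-integrable initial law. Suppose that both drifts are locally Lipschitz and of linear growth in $X$, uniformly in $u$. Their path laws satisfy $\mathrm{KL}(Q^1\|Q^2)=\frac14\E_{Q^1}\int\|a^1-a^2\|^2\dif u$.
\end{itemize}
The conditions on the drifts hold for $s_*^{\P^0}$ by Lemma~\ref{lem:rot}, and for $\widehat s$ because it is a ReLU network. Changing the initial law of \eqref{eq:sde} from $\mathcal N(0,I)$ to $p_T(\cdot|y)$ changes the final law by at most their total variation distance. Lemma~\ref{lem:rot}(c), Pinsker's inequality and Jensen's inequality therefore give
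\begin{equation}\label{eq:tv}
\E_{y\sim\P^0}\TV(\widehat\P^0_{x|y},\P^0_{x|y})\lesssim\sqrt{T_0}+e^{-T}+\sqrt{(T-T_0)\,L^{\P^0}(\widehat s)} .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tv}]
Put $d=d_x+d_y$, $N=(m/\nu)\wedge n$ and
\[
\varepsilon=\Lambda N^{-\frac1{d+4}}+\Lambda^{1/2}(nK)^{-\frac1{D_y+2}} .
\]
Then $\varepsilon\ge n^{-1/2}$, so $\sqrt{T_0}+e^{-T}\le2(\nu n)^{-1/2}\le2\varepsilon/\sqrt\nu$. By \eqref{eq:tv} and Jensen's inequality, it suffices to show that, with probability at least $1-\delta$,
\begin{equation}\label{eq:goal}
\E_mL^{\P^0}(\widehat s)\lesssim\Lambda^2\varepsilon^2/\nu+\Delta .
\end{equation}
If $\varepsilon>1$, take $\F=\{0\}$; then \eqref{eq:goal} follows from diversity and \eqref{eq:C0}.

Otherwise take the configuration of Theorem~\ref{thm:approx} with $R=C\sqrt\Lambda$, where $C$ is large enough for that theorem and for \eqref{eq:Rf}. Since $\sigma_{T_0}^2\ge T_0$ and $T-T_0\ge\Lambda/2$, \eqref{eq:b} gives $\kappa^2\le2d_x$ and $b\lesssim\Lambda$. Also
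\[
\EF(j)\lesssim\Lambda^{d_x/2+3}(\Lambda+\log j)\,\varepsilon^{-(d+2)},\qquad\EH+\log(1/\delta)\lesssim\Lambda^2\varepsilon^{-D_y}.
\]
We have $(\log m)/m\le\Lambda/(\nu N)$. This is clear for $m\le e^\Lambda$, and otherwise $(\log m)/m\le\Lambda e^{-\Lambda}\le\Lambda/(\nu n)$. Theorem~\ref{thm:div} now gives
\[
\E_mL^{\P^0}(\widehat s)\lesssim\frac1\nu\left(\Lambda^2\varepsilon^2+\frac{\Lambda^{d_x/2+5}}{N\varepsilon^{d+2}}+\frac{\Lambda^3}{nK\varepsilon^{D_y}}\right)+\Delta .
\]
Since $N\varepsilon^{d+4}\ge\Lambda^{d+4}$ and $nK\varepsilon^{D_y+2}\ge\Lambda$, the first term in the parentheses is the largest. This proves \eqref{eq:goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tvmeta}]
Repeat the proof with $\nu=1$, $\Delta=0$ and $\varepsilon=\Lambda N^{-1/(d+4)}+\Lambda^{1/2}K^{-1/(D_y+2)}$, averaging also over $\P^0$. The claim is trivial if $\varepsilon>1$. Otherwise Theorem~\ref{thm:approx} gives $\inf_h\overline\Lc(h)\lesssim\Lambda^2\varepsilon^2$, and Theorem~\ref{thm:meta} replaces Theorem~\ref{thm:div}. The encoder term becomes $\Lambda^2/(K\varepsilon^{D_y})\le\Lambda^2\varepsilon^2$, and the other terms are unchanged.
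\end{proof}

\subsection{Necessity of the Time Factor}\label{app:counter}

This example is not needed for the proofs above. It shows that $\sqrt{(T-T_0)\Delta}$ cannot be replaced by $\sqrt\Delta$, even with the original exponent.

Take $d_x=d_y=1$, $D_y=12$, $n=K=m\to\infty$ and $\delta=1/m$. Suppose that $T-T_0\to\infty$ and that $\F$ contains the map $f_0$ obtained by clipping $-x$ at $\pm2\sqrt{\log m}$. Both conditions hold for our configuration and for that of \citet{cheng}.

Let $q=\lceil(2m)^{1/12}\rceil$, and cut $[0,1]^{12}$ into the cubes $(j+[0,1]^{12})/q$. Fix a smooth nonzero function $\psi$ with $0\le\psi\le1/2$ and compact support in $(0,1)^{12}$. Given signs $\omega_j$, put $\mu(y)=\omega_j\psi(qy-j)/q$ on cube $j$, and let $h_*=1/2+\mu$. In every task let $y$ be uniform. Let $x|y\sim\mathcal N(0,1)$ for the sources and $x|y\sim\mathcal N(\mu(y),1)$ for the target. The assumptions hold with constants independent of $m$ and $\omega$. The target score is $-x+e^{-t}\mu(y)$, so for every $h$,
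\[
\Lc(\P^0,h)\le L^{\P^0}(s_{f_0,h})\lesssim\frac1{q^2(T-T_0)}+\frac1m .
\]
Thus the sources are $(1,\Delta)$-diverse with $\sqrt\Delta=o(1/q)$. The bound with $\sqrt\Delta$ would make the expected total variation error at most
\[
\widetilde O(m^{-1/11}+m^{-1/7})+O(\sqrt\Delta)+\delta=o(1/q),
\]
uniformly in $\omega$.

Now draw the signs independently and uniformly. At least half of the cubes contain no target sample, and given all the data, the sign of such a cube is still uniform. At a point $y$ of that cube, the two possible conditional laws are at distance $\gtrsim\psi(qy-j)/q$. By the triangle inequality, every estimator has average error $\gtrsim1/q$, a contradiction.

\end{document}
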